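# Long-time behavior of stationary designs in planar Navier–Stokes flow: shape alone realizes arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which long-time behavior a stationary shape can impose on a planar viscous flow when the force is given and not small. Fix any smooth, simply connected container and any steady force that is not a gradient. We prove that every smooth flow on a closed manifold occurs, for all small viscosities, on an attracting invariant manifold of the Navier–Stokes equations with a suitable obstacle. The realization holds up to a $C^1$-small error and one additional rotating phase. The tracking cost along the manifold can be prescribed as well. The design may be a no-slip obstacle of arbitrarily small perimeter or a phase field of arbitrarily small Ginzburg–Landau energy. As a consequence, the known convergence of long-horizon optimal shapes to stationary ones fails without its smallness assumption.

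**Keywords.** Navier–Stokes equations, shape optimization, phase-field method, long-time behavior, realization of vector fields

**MSC Codes.** 35Q30, 37L10, 49Q10, 76D55

## 1 Introduction

Hinze, Kahle and Simon [HKS] minimize

$$J_T(\varphi)=\frac1T\int_0^T\!\!\int_\Omega \Big(\frac{\varphi+1}{2}|u-u_d|^2\chi_\omega+\beta_\varepsilon(\varphi)|u|^2\Big)dx\,dt+\gamma\,\mathbb E_\varepsilon(\varphi)$$

over time-independent phase fields $\varphi$ on a planar domain $\Omega$, subject to

$$\partial_tu+\alpha_\varepsilon(\varphi)u-\mu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0. \tag{1.1}$$

If $f$ is small compared with $\mu^2$, they show that optimal values and optimal designs approach those of the stationary problem as $T\to\infty$. Their reasons for studying unsteady flow include vortex shedding and the absence of stable equilibria. The smallness assumption excludes both. We study the regime in which it is dropped.

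**Contribution.** We show that in this regime the design can produce essentially any dynamics (Theorem 2.2). The container and the force are given in advance, and the only condition is $\operatorname{curl}f\not\equiv0$. This condition is necessary. We then show that both conclusions of [HKS] fail on an open set of initial data, and that the cost of the stationary optimal design need not have a limit (Theorem 6.3).

**Literature Review.** The porous medium model goes back to [BP], and its phase-field version for stationary Navier–Stokes flow is analyzed in [GH]. Long-time limits of optimal shapes for small data are obtained in [Si, HKS].

Realizing prescribed vector fields on invariant manifolds is a method due to Poláčik; see [DP]. Vakulenko [Va1, Va2] applied it to Marangoni and Boussinesq convection by adapting external sources to the target. Torres de Lizaur [TL] treated the Euler equations on manifolds of high dimension by adapting the metric. For the planar Navier–Stokes equations, [AK] gives a computer-assisted Hopf bifurcation for a particular force, [N1] establishes homoclinic chaos, and [N2] constructs forces that produce strange attractors in the presence of noise. We know of no realization theorem in which the force is prescribed arbitrarily and only the geometry is chosen.

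Several tools below are borrowed.

- Slow–fast reduction to quadratic systems follows [Va1, Va2], and the first step of Lemma 6.1 is as in [TL].
- Weakly coupled Hopf oscillators are treated in [HI].
- Damped auxiliary modes are used in [MC] to create non-reciprocal couplings.
- Lemma 4.3 adapts the differentiation of switching functions from geometric control theory; compare the universal nonsingular controls of [So].
- The replacement of friction by small holes is due to Allaire [Al].

**Motivation.** If the force may be chosen, every smooth divergence-free field that vanishes on the wall is a steady state, so the linearization can be engineered directly. A designer does not have this freedom. Obstacles only dissipate energy, and each change of design also moves the steady state. The main work of this paper is to overcome these two restrictions.

**Outline.** Section 2 states the main result and Section 3 collects tools. Section 4 constructs a circular cell at a nondegenerate Hopf point. Section 5 couples copies of this cell through a porous matrix. Section 6 proves the main result and draws the consequences for minima.

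## 2 Setup and model

Let $\Omega\subset\mathbb R^2$ be bounded, smooth and simply connected, and let $f\in C^1(\overline\Omega;\mathbb R^2)$ be independent of time. As in [HKS], the functions $\alpha_\varepsilon,\beta_\varepsilon$ are nonnegative and Lipschitz, vanish at $1$, and are positive at $-1$. Moreover $\overline\alpha_\varepsilon=\alpha_\varepsilon(-1)\to\infty$ as $\varepsilon\to0$. With a fixed $c_0>0$, put

$$\Phi_{ad}=\{\varphi\in H^1(\Omega):|\varphi|\le1\},\qquad \mathbb E_\varepsilon(\varphi)=\frac1{2c_0}\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\varepsilon}\,dx.$$

The sharp state equation for an obstacle $B$ is

$$\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad\operatorname{div}u=0\quad\text{in }\Omega\setminus B,\qquad u=0\quad\text{on }\partial\Omega\cup\partial B. \tag{2.1}$$

The phase space is the usual solenoidal subspace of $L^2$. Velocities are extended by zero.

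Let $\mathcal M$ be a closed smooth manifold, $X$ a smooth vector field on it, $g>0$ a smooth function on it, and $\delta>0$.

**Definition 2.1.** A state equation *realizes $(X,g)$ up to $\delta$* if there are a $C^1$ embedding $\iota$ of $\mathcal M\times S^1$ into the phase space, a steady solution $U$, a disc $\omega$, and constants $\tau,C_g>0$ and $|\nu|>1/\delta$ with the following properties.

1. The image $\mathcal N$ of $\iota$ is invariant. For all $u_0$ in a neighborhood of $\mathcal N$, we have $\operatorname{dist}(u(t),\mathcal N)\le Ce^{-t/C}\operatorname{dist}(u_0,\mathcal N)$.
2. In the coordinates $(y,\theta)\in\mathcal M\times S^1$, the flow on $\mathcal N$ is
$$\tau\dot y=X(y)+e_1(y,\theta),\qquad\tau\dot\theta=\nu+e_2(y,\theta),\qquad\|(e_1,e_2)\|_{C^1}<\delta.$$
3. The tracking cost with target $U$ satisfies $\big|C_g\int_\omega|\iota(y,\theta)-U|^2dx-g(y)\big|<\delta$.

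**Theorem 2.2.** Suppose that $\operatorname{curl}f\not\equiv0$. For every $(\mathcal M,X,g,\delta)$ there is $\mu_0>0$ such that the following holds for each $0<\mu<\mu_0$.

- (a) There is a finite union $B\subset\Omega$ of disjoint closed discs, of total perimeter less than $\delta$, for which (2.1) realizes $(X,g)$ up to $\delta$.
- (b) For all sufficiently small $\varepsilon$ there is $\varphi\in\Phi_{ad}$ with $\mathbb E_\varepsilon(\varphi)<\delta$ for which (1.1) realizes $(X,g)$ up to $\delta$.

**Remark 2.3.** If $\operatorname{curl}f\equiv0$, then $f$ is a gradient. The energy identity then shows that every flow decays to rest, for every design and viscosity. The theorem is therefore a dichotomy.

Taking $\mathcal M$ finite gives any number of coexisting attracting periodic flows. Taking $X$ with a horseshoe gives chaotic flows; see the proof of Theorem 6.3(c). Neither a perimeter penalty nor a Ginzburg–Landau penalty excludes these designs.

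## 3 Preliminaries and standing assumptions

Until the proof of Theorem 2.2, the viscosity is $1$. We write $V(G)$ for the divergence-free fields in $H^1_0(G)$. The pairing $\langle\cdot,\cdot\rangle$ is the bilinear $L^2$ pairing, without conjugation. Put

$$\mathcal C(u,v)=\partial_j(u_jv),\qquad\mathcal C_uv=\mathcal C(u,v)+\mathcal C(v,u),\qquad\mathcal C_u^tw=-(\nabla w+\nabla w^\top)u.$$

The last operator is the transpose of $\mathcal C_u$. With $\mathcal X=H^{3/4}(\mathbb R^2)$ and $\mathcal Y=H^{-1/2}(\mathbb R^2)$, the Sobolev product rule shows that $\mathcal C:\mathcal X\times\mathcal X\to\mathcal Y$ is bounded.

A compact invariant $C^1$ manifold is *normally attracting* if its normal directions contract exponentially, and faster than any tangent direction. We use two finite-dimensional facts.

**(F1)** [HPS, Theorem 4.1]. Such a manifold persists under $C^1$-small perturbations of the time-one map. The new manifold is $C^1$-close, normally attracting, and the maximal invariant set in a fixed neighborhood.

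**(F2)** [Fe, Theorem 9.1]. Consider a smooth system $\dot x=F(x,y,\kappa)$, $\kappa^p\dot y=G(x,y,\kappa)$. Assume that $G(x,y_0(x),0)=0$ and that $\partial_yG$ has spectrum in $\{\operatorname{Re}\lambda<0\}$ there. Over any compact set and for small $\kappa$, there is a locally invariant graph attracting at a rate of order $\kappa^{-p}$. Its vector field converges in $C^1$ to the reduced field $F(x,y_0(x),0)$. By (F1), a normally attracting manifold of the reduced field gives one of the full system.

### Media

A *medium* is a closed symmetric form $a$ on a subspace of some $V(G)$, with $G$ bounded and $a(u,u)\ge\|\nabla u\|^2$. Its state equation is

$$\langle\partial_tu,w\rangle+a(u,w)+\langle\mathcal C(u,u),w\rangle=\langle f,w\rangle\qquad\text{for all }w\text{ in the form domain}.$$

Its solution operator $K$ is defined by $a(KF,w)=\langle F,w\rangle$. It is compact and nonnegative on $L^2(\mathbb R^2)$, and it annihilates gradients. Let $e^{-tA}$ be the function $k\mapsto e^{-t/k}$ of $K$, with value $0$ at $k=0$. We say that media *converge* if their operators $K$ converge in norm.

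**Lemma 3.1.** Let $K_n\to K$ and $s,s'\in[0,1)$. Then $K_n\to K$ and $e^{-tA_n}\to e^{-tA}$ in $\mathcal L(H^{-s'},H^s)$ for $t>0$. In this norm, $\|e^{-tA_n}\|\le Ct^{-(s+s')/2}e^{-t/C}$.

*Proof.* The spectral theorem gives convergence in $\mathcal L(L^2)$ and the bound $Ct^{-1/2}e^{-t/C}$ in $\mathcal L(L^2,H^1)$. Interpolation settles the case $s'=0$. Duality and the semigroup property give the general case. Finally, $K=\int_0^\infty e^{-tA}dt$. ∎

**Lemma 3.2.** Let $G$ be a bounded smooth domain and $B_*\Subset G$ a disc. Consider a medium on $V(B_*)$ of the form

$$a(u,u)=\int|\nabla u|^2+\int\alpha|u|^2+C\sum_i\int_{\Gamma_i}|u|^2,$$

with bounded $\alpha\ge0$ and finitely many circles $\Gamma_i$. It is a limit of Stokes media on $G\setminus B$, where $B$ is a finite union of disjoint discs whose total perimeter tends to zero. Each of these Stokes media is a limit, as $\varepsilon\to0$, of phase-field media with $\mathbb E_\varepsilon(\varphi_\varepsilon)\le C\operatorname{Per}(B)$.

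*Proof.* Since $H_0^1(G)$ embeds compactly in $L^2$, it suffices to prove Mosco convergence of the forms.

First replace the constraint outside $B_*$ by a large friction and use monotone convergence. Then mollify the friction measure and add a small constant. The forms converge in norm in this second step, because the measure lies in $(W^{1,3/2})^*$ and $\||u|^2\|_{W^{1,3/2}}\le C\|u\|_{H^1}^2$. We may thus assume that the friction is a positive continuous function $\alpha$ on $\overline G$.

Let $Q_k\subset G$ be the squares of an $h$-grid, with centers $x_k$. Remove the discs $B(x_k,r_k)$, where

$$r_k=h^2e^{-l_k},\qquad l_k=\frac{4\pi}{\alpha(x_k)h^2}.$$

*Lower bound.* Let $u$ be divergence-free and zero on these discs, and let $\zeta=\operatorname{curl}u$, so that $\|\nabla u\|=\|\zeta\|$. Let $\bar u_k(r)$ be the mean of $u$ on $\partial B(x_k,r)$. Then $\bar u_k'(r)$ is the mean of $\zeta e_\theta$, so $2|\bar u_k'|^2$ is at most the mean of $\zeta^2$. Hence

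$$\int_{B(x_k,h^2)}\zeta^2\ge4\pi\int_{r_k}^{h^2}|\bar u_k'|^2r\,dr\ge\alpha(x_k)h^2|\bar u_k(h^2)|^2.$$

The mean of $u$ over $Q_k$ differs from $\bar u_k(h^2)$ by at most $C|\log h|^{1/2}\|\nabla u\|_{L^2(Q_k)}$. The discs $B(x_k,h^2)$ have vanishing total area. Summing over $k$ and using weak lower semicontinuity outside these discs gives the lower bound.

*Upper bound.* Let $u=\nabla^\perp\psi$ be smooth and compactly supported. In $B(x_k,h^2)$, replace $\psi$ by

$$\psi(x_k)+\vartheta\big(l_k^{-1}\log(r/r_k)\big)\,(\psi-\psi(x_k)).$$

Here $\vartheta$ is smooth, rises from $0$ to $1$ inside $(0,1)$, and has $\int\vartheta'^2$ close to $1$. For $r_k<r<h^2$, the new Laplacian is $2\vartheta'\,\nabla\psi(x_k)\cdot e_r/(rl_k)+O(1+r^{-1}l_k^{-2})$. Its squared integral is $\alpha(x_k)h^2|u(x_k)|^2\int\vartheta'^2+o(h^2)$. Density gives the upper bound.

For the last assertion, take $\varphi_\varepsilon=\cos\min\{\operatorname{dist}(\cdot,G\setminus B)/\varepsilon,\pi\}$. The friction vanishes outside $B$ and tends to infinity locally uniformly in its interior. This gives Mosco convergence, and the energy bound is immediate. ∎

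## 4 Solutions of the governing equations in a single cell

Let $\mathbb D$ be the unit disc, $f_0=Rx^\perp$ with $R>0$, and $\alpha$ a bounded radial friction with $\inf\alpha>0$. There is a steady state $U=\Lambda(r)x^\perp$, where

$$-\Lambda_{rr}-3\Lambda_r/r+\alpha\Lambda=R,\qquad\Lambda(1)=0.$$

By the maximum principle, $0<\Lambda\le R/\inf\alpha$ on $[0,1)$. Let $L$ be the linearization at $U$. The form of $\lambda-L$ is

$$\mathfrak a_\lambda(u,w)=\int_{\mathbb D}\nabla u:\nabla w+(\alpha+\lambda)u\cdot w+\mathcal C_Uu\cdot w.$$

Let $V_m$ be the complex fields in $V(\mathbb D)$ whose polar components are proportional to $e^{im\theta}$. We call $m$ the angular number. The operator $L$ preserves these sectors. Sector $0$ is stable, and sector $-m$ is conjugate to sector $m$.

For an eigenvalue $\lambda$ in a sector $m\ge1$, let $\xi\in V_m$ and $\hat\xi\in V_{-m}$ be right and left eigenfunctions. Write their boundary pressures as $qe^{im\theta}$ and $\hat qe^{-im\theta}$. Green's formula gives

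$$\mathfrak a_\lambda(\xi,w)=-2\pi q,\qquad\mathfrak a_\lambda(\bar w,\hat\xi)=-2\pi\hat q \tag{4.1}$$

for each divergence-free $w\in H^1(\mathbb D)$ with trace $e^{-im\theta}n$.

We vary $\alpha$ in real directions $b\in C([0,1])$. Let $U'[b]\in V_0$ be the derivative of $U$, and put

$$\mathfrak d(u,w)[b]=\langle bu+\mathcal C_{U'[b]}u,w\rangle.$$

If $\lambda$ is simple and $\langle\xi,\hat\xi\rangle=1$, then $d\lambda=-\mathfrak d(\xi,\hat\xi)$. If moreover $\lambda=i\sigma$, the cubic coefficient of the Hopf normal form is

$$\ell=-\langle\mathcal C_\xi\xi_{11}+\mathcal C_{\bar\xi}\xi_{20},\hat\xi\rangle,\qquad(2i\sigma-L)\xi_{20}=-\mathcal C(\xi,\xi),\qquad L\xi_{11}=\mathcal C_\xi\bar\xi, \tag{4.2}$$

where the last two equations hold modulo gradients.

**Proposition 4.1.** There are $R$, $\alpha$, $m\ge1$ and a real $\sigma\ne0$ with the following properties.

1. The only eigenvalues with $\operatorname{Re}\lambda\ge0$ are $\pm i\sigma$. They lie in the sectors $\pm m$ and are algebraically simple.
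2. The map $d\lambda:C([0,1];\mathbb R)\to\mathbb C$ is onto.
3. The numbers $q$, $\hat q$ and $\ell$ are nonzero.

The proof occupies the rest of this section.

### 4.1 Existence of an unstable cell

**Lemma 4.2.** For some $R$ and some increasing step function $\alpha$, the operator $L$ has an eigenvalue with positive real part.

*Proof.* Let $\alpha_0=1$ for $r<\frac12$ and $\alpha_0=2$ otherwise. Take $\alpha=k\alpha_0$ and $R=kA$. Then $\Lambda=A\Lambda_k$ with $0\le\Lambda_k\le1$. As $k\to\infty$, we have $\Lambda_k\to1/\alpha_0$ in $C^1$ away from $r=\frac12$ and $r=1$.

In sector $2$, the inviscid eigenvalue problem for the profile $\Lambda_k$ and $\lambda=-2ic$ is Rayleigh's equation. With the stream function $r(\Lambda_k-c)y$, it reads

$$\big(r^3(\Lambda_k-c)^2y'\big)'=3r(\Lambda_k-c)^2y,\qquad y\sim r\text{ at }0,\qquad y(1)=0.$$

The shooting value $y(1)$ is holomorphic in $c\notin\mathbb R$ and converges locally uniformly as $k\to\infty$. In the limit, an eigenfunction is a multiple of $r$ inside and of $r^{-3}-r$ outside. Matching $y$ and $(\Lambda-c)^2y'$ gives

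$$15(1-c)^2+49(\tfrac12-c)^2=0.$$

By Hurwitz's theorem, some large $k$ gives a root with $\operatorname{Im}c>0$. Fix this $k$.

In sector $2$ we have $\mathcal C_Uu=2i\Lambda u+2\Lambda u^\perp+r\Lambda_ru_re_\theta$. Hence $L/A=-\mathsf A/A+S+C$. Here $\mathsf A\ge0$ is self-adjoint and $S$ is bounded and skew-adjoint. The operator $C$ is compact on $L^2$, because $ru_r$ is a multiple of the stream function.

For $\operatorname{Re}\lambda>0$, the resolvents $(\lambda+\mathsf A/A-S)^{-1}$ converge strongly to $(\lambda-S)^{-1}$ as $A\to\infty$. So $I-(\lambda+\mathsf A/A-S)^{-1}C$ converges in norm, locally uniformly in $\lambda$. The limit fails to be invertible at an isolated point. By the maximum principle for the inverse, the approximating families fail to be invertible nearby. ∎

Fix this $R$. Add to $\alpha$ a small positive increasing function with a jump at every rational point, and call the result $\alpha_*$. It is still unstable. We work in the convex set

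$$\mathcal A=\{\alpha_*+b:\ b\in C([0,1]),\ \inf(\alpha_*+b)>0\}.$$

For a large constant $b$, the norm $\|U\|_\infty$ is small, so $\alpha_*+b$ is stable by the energy estimate.

Write $\simeq$ for equality almost everywhere modulo continuous functions of $r$. Every $\alpha\in\mathcal A$ has dense jumps. Therefore, on any interval,

$$a\text{ continuous and }\alpha a\simeq0\quad\Longrightarrow\quad a=0. \tag{4.3}$$

### 4.2 Linearized and adjoint equations

We treat several harmonics at once. Let $\mathbb A$ be a finite-dimensional quotient of a complex polynomial algebra by a monomial ideal. Let $\mathsf D,\mathsf T$ be derivations of $\mathbb A$ that are diagonal on monomials. They stand for $\partial_\theta$ and $\partial_t$.

A *state* is an $\mathbb A$-valued divergence-free field $\mathbf u$, with $\partial_\theta=\mathsf D$ on polar components, such that

$$\mathsf T\mathbf u-\Delta\mathbf u+\alpha\mathbf u+\mathcal C(\mathbf u,\mathbf u)+\nabla p=f_0. \tag{4.4}$$

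A *costate* is an $\mathbb A^*$-valued divergence-free field $\mathbf w$, with the opposite angular numbers, that solves the transposed linearization of (4.4). No boundary conditions are required. Let $\psi$ and $\chi$ be the stream functions of $\mathbf u$ and $\mathbf w$ on the ray $\theta=0$. Primes denote derivatives in $s=\log r$.

**Lemma 4.3.** Let $\alpha\in\mathcal A$. If $\mathbf w\cdot\mathbf u\equiv0$, then

$$\chi\cdot\mathsf D^2\psi=0. \tag{4.5}$$

Every costate that satisfies (4.5) also satisfies

$$\chi\cdot\mathsf D^4\psi=0,\qquad\chi'\cdot\mathsf D^2\psi'=0,\qquad\chi\cdot\mathsf D^2(\psi'\,\mathsf D\psi)=\chi'\cdot(\mathsf D\psi\,\mathsf D^2\psi). \tag{4.6}$$

*Proof.* Let $E=e^{2s}$ and $v=\psi'$. Let $\zeta$ be the vorticity, and put $h=\zeta'-\alpha v+\zeta\mathsf D\psi$. The curl of (4.4) says that $(s,\psi,v,\zeta,h)$ is a trajectory of $\mathsf M+\alpha\mathsf N$, where

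$$\begin{aligned}\mathsf M&=\partial_s+v\,\partial_\psi+(E\zeta-\mathsf D^2\psi)\,\partial_v+(h-\zeta\mathsf D\psi)\,\partial_\zeta+\big(E\mathsf T\zeta-\mathsf D^2\zeta+\mathsf D(v\zeta)-2RE\big)\partial_h,\\ \mathsf N&=v\,\partial_\zeta+\mathsf D^2\psi\,\partial_h.\end{aligned}$$

The costate corresponds to a solution $\Pi$ of the adjoint ordinary differential equation with $\Pi_h=\chi$ and $\Pi_\zeta=-\chi'$. Indeed, three of the adjoint equations define $\Pi_\zeta,\Pi_v,\Pi_\psi$ from $\chi$, and the fourth is the transposed vorticity equation. Moreover, $\Pi\cdot\mathsf N=-E\,\mathbf w\cdot\mathbf u$.

Let $\mathcal I$ be the set of smooth fields $Z$ without $\partial_s$-component such that $\Pi\cdot Z\equiv0$ along the trajectory. We use the convention $[Z,Z']=dZ'\,Z-dZ\,Z'$. Then

$$(\Pi\cdot Z)'=\Pi\cdot[\mathsf M,Z]+\alpha\,\Pi\cdot[\mathsf N,Z].$$

By (4.3), $\mathcal I$ is stable under brackets with $\mathsf M$ and with $\mathsf N$.

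Let $\mathcal G$ be the set of fields $Z$ without $\partial_s$-component such that $[Z,\mathcal I]\subset\mathcal I$. It contains $\mathsf N$. By the Jacobi identity, it is closed under brackets and under $[\cdot,\mathsf M]$. Both $\mathcal I$ and $\mathcal G$ are closed under multiplication by functions of $s$.

Write $(F,G)$ for $F\partial_\zeta+G\partial_h$. If $Z=(F,G)$ and $Z'=(F',G')$ depend only on $\psi$ and $v$, then

$$[Z,\mathsf M]=EF\partial_v+\big(G-F\mathsf D\psi-\mathsf MF,\ E\mathsf TF-\mathsf D^2F+\mathsf D(vF)-\mathsf MG\big),$$

$$Z\circ Z':=-E^{-1}[Z',[Z,\mathsf M]]=(\partial_vZ)[F']+(\partial_vZ')[F].$$

We compute successively

$$\begin{aligned}
Z_1&=\tfrac12\mathsf N\circ\mathsf N=(v,0),\qquad Z_2=\mathsf N-Z_1=(0,\mathsf D^2\psi),\\
Z_3&=[Z_2,\mathsf M]=(\mathsf D^2\psi,-\mathsf D^2v),\qquad Z_3\circ Z_3=(0,-2\mathsf D^4\psi),\\
Z_4&=[Z_1,\mathsf M]-Z_3=Ev\,\partial_v+\big(-E\zeta-v\mathsf D\psi,\ E\mathsf Tv+\mathsf D(v^2)\big),\\
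Z_5&=[Z_3,\mathsf M]-Z_3\circ Z_3\\
&=E\mathsf D^2\psi\,\partial_v+\big(-2\mathsf D^2v-\mathsf D\psi\,\mathsf D^2\psi,\ E\mathsf T\mathsf D^2\psi+\mathsf D(v\mathsf D^2\psi)+E\mathsf D^2\zeta\big),\\
Z_6&=-Z_5-E^{-1}[Z_4,Z_5]=\big(6\mathsf D^2v+\mathsf D\psi\,\mathsf D^2\psi,\ \mathsf D^2(v\mathsf D\psi)\big),\\
Z_7&=Z_6\circ Z_1-Z_6=(6\mathsf D^2v,0).
\end{aligned}$$

All these fields lie in $\mathcal G$. If $\mathsf N\in\mathcal I$, then $Z_2\in\mathcal I$, which is (4.5). If $Z_2\in\mathcal I$, then $Z_3$, $Z_3\circ Z_3$, $Z_5$, $Z_6$ and $Z_7$ lie in $\mathcal I$. The fields $Z_3\circ Z_3$, $Z_7$ and $Z_6-Z_7$ give (4.6). ∎

A *pair of type $(m,\lambda)$*, with $m\ge1$, consists of nonzero divergence-free fields $u,w\in H^1(\mathbb D)$ of angular numbers $m$ and $-m$, such that $\mathfrak a_\lambda(u,\cdot)$ and $\mathfrak a_\lambda(\cdot,w)$ vanish on $V(\mathbb D)$. Their stream functions solve

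$$\mathcal L\psi=(\lambda+im\Lambda)\Delta_m\psi,\qquad\mathcal L\chi=\Delta_m\big((\lambda+im\Lambda)\chi\big), \tag{4.7}$$

where $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$ and

$$\mathcal L=\Delta_m^2-r^{-1}\partial_r(r\alpha\partial_r)+\alpha m^2r^{-2}+im(\Lambda_{rr}+3\Lambda_r/r).$$

Consequently $\psi,\chi\in C^2(0,1)$, and

$$\psi_{rrr}\simeq\alpha\psi_r,\qquad\chi_{rrr}\simeq\alpha\chi_r,\qquad\Lambda_{rr}\simeq\alpha\Lambda. \tag{4.8}$$

Moreover,

$$\text{neither }\psi\text{ nor }\chi\text{ is constant on an interval.} \tag{4.9}$$

Otherwise (4.7) would give $\alpha(m^2r^{-2}+im\Lambda)\psi\simeq0$ or $\alpha m^2r^{-2}\chi\simeq0$ on that interval. The constant would vanish by (4.3). Uniqueness for the linear ordinary differential equation would then make the function vanish identically.

**Lemma 4.4.** Let $\alpha\in\mathcal A$. For every pair, $\mathfrak d(u,w)$ maps onto $\mathbb C$. For two pairs of different types, the functionals $\operatorname{Re}\mathfrak d(u_j,w_j)$ are linearly independent.

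*Proof.* We may multiply each $w_j$ by a nonzero constant. So it suffices to exclude $\sum_j\operatorname{Re}\mathfrak d(u_j,w_j)=0$, for one pair or for two. Suppose this identity holds.

Let $\mathbb A$ be generated by $z_j,\bar z_j$, with all products equal to zero. Set $\mathsf Dz_j=im_jz_j$ and $\mathsf Tz_j=\lambda_jz_j$, with the conjugate rules for $\bar z_j$. Then $\mathbf u=U+\sum_j(z_ju_j+\bar z_j\bar u_j)$ is a state.

Complete $w_j,\bar w_j$ to a costate $\mathbf w$ by the component $w_0\in V_0$ defined by

$$\mathfrak a_0(v,w_0)=-\sum_j\big(\langle\mathcal C_vu_j,w_j\rangle+\langle\mathcal C_v\bar u_j,\bar w_j\rangle\big),\qquad v\in V_0.$$

Any subfamily of the $w_j,\bar w_j$ can be completed in the same way. Taking $v=U'[b]$ gives $\langle b\mathbf u,\mathbf w\rangle=2\sum_j\operatorname{Re}\mathfrak d(u_j,w_j)[b]=0$. Thus $\mathbf w\cdot\mathbf u\equiv0$.

Put $g_j=\psi_j\chi_j$. In this algebra, the last identity of (4.6) reads $r^2\Lambda\,\chi\cdot\mathsf D^3\psi=0$. Lemma 4.3 therefore gives

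$$\sum m_j^2\operatorname{Re}g_j=\sum m_j^3\operatorname{Im}g_j=\sum m_j^4\operatorname{Re}g_j=0.$$

For one pair we get $g_1=0$, which contradicts (4.9).

For two pairs with $m_1\ne m_2$ we get $\operatorname{Re}g_1=0$. The costate built from $w_1,\bar w_1$ then satisfies (4.5), so again $g_1=0$.

Let $m_1=m_2=m$ and $\lambda_1\ne\lambda_2$. Then $g_1+g_2=0$, so the costate built from $w_1,w_2$ satisfies (4.5). By (4.6), $\psi_1'\chi_1'+\psi_2'\chi_2'=0$. On an interval where $g_1\neq0$, the numbers $\psi_j'/\psi_j$ and $\chi_j'/\chi_j$ thus have the same sum and product for $j=1$ and $j=2$. On a subinterval, $\psi_2$ is therefore a multiple of $\psi_1$ or of $\chi_1$.

In the first case, (4.7) gives $\Delta_m\psi_1=0$. Then $\alpha\partial_r\psi_1\simeq0$, contrary to (4.3) and (4.9). In the second case, subtracting the two equations gives $\Lambda_{rr}\psi_2\simeq0$. Then $\Lambda\psi_2=0$, which is again a contradiction. ∎

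### 4.3 Proof of Proposition 4.1

Call an eigenvalue *neutral* if its real part is zero. Let $\mathcal S\subset\mathcal A$ be a segment from a stable to an unstable coefficient. Both properties are open.

*Step 1: simple eigenvalues.* Consider the tuples $(\alpha,m,\lambda,\xi,\hat\xi)$ with $\lambda$ neutral and $\|\xi\|=\|\hat\xi\|=1$. Those with $\alpha\in\mathcal S$ form a compact set. By Lemma 4.4, there is a finite-dimensional space $F\subset C([0,1])$, containing the direction of $\mathcal S$, such that $\mathfrak d(\xi,\hat\xi)$ maps $F$ onto $\mathbb C$ for all tuples with $\alpha$ in a neighborhood of $\mathcal S$ in $\mathcal S+F$.

An eigenvalue that is multiple in its sector has eigenfunctions with $\langle\xi,\hat\xi\rangle=0$. By means of Riesz projections, the tuples with this property form locally a finite-dimensional real analytic set. Such a set is a countable union of analytic manifolds.

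Along a curve in one of these manifolds, differentiate the eigenvalue equation and pair with $\hat\xi$. This gives $\mathfrak d(\xi,\hat\xi)[\dot\alpha]=0$. The projection to $\alpha$ thus has rank at most $\dim F-2$. By the Sard–Federer theorem [Fed, 3.4.3], its image has zero Hausdorff measure of dimension $\dim F-1$. Almost every small translate of $\mathcal S$ avoids it. Replace $\mathcal S$ by such a translate.

*Step 2: the other linear conditions.* All neutral eigenvalues along $\mathcal S$ are now simple in their sectors, hence locally analytic in $\alpha$. Consider the maps

$$\lambda,\qquad(\operatorname{Re}\lambda_1,\operatorname{Re}\lambda_2),\qquad q,\qquad\hat q$$

into $\mathbb R^2$, where $\lambda_1,\lambda_2$ have different types. We claim that each is a submersion at its zeros. For the first two this is Lemma 4.4.

Suppose $q=0$. By (4.1) and the Fredholm alternative, there is $w$ with trace $e^{-im\theta}n$ such that $(\xi,w)$ is a pair. Adding a multiple of $\hat\xi$, we arrange $\langle\xi,w\rangle=0$. Differentiating (4.1) with $w$ fixed gives $-2\pi\,dq=\mathfrak d(\xi,w)$, which is onto. The argument for $\hat q$ is symmetric.

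After enlarging $F$, the corresponding sets of neutral coefficients near $\mathcal S$ lie in finitely many submanifolds of codimension two. Translate $\mathcal S$ once more to avoid them. The first point of $\mathcal S$ at which stability is lost has all the required properties, except possibly $\ell\ne0$. These properties persist on a piece $\mathcal H$ of the hypersurface $\{\operatorname{Re}\lambda=0\}$.

*Step 3: the cubic coefficient.* Suppose that $\ell\equiv0$ on $\mathcal H$. Take $\mathbb A=\mathbb C[z,\bar z]/(z^3,\bar z^2)$, with $\mathsf Dz=imz$, $\mathsf D\bar z=-im\bar z$ and $\mathsf T=(\sigma/m)\mathsf D$. The condition $\ell=0$ is the solvability condition for the coefficient of $z^2\bar z$ in (4.4). So there is a state

$$\mathbf u=U+z\xi+\bar z\bar\xi+z^2\xi_{20}+z\bar z\xi_{11}+z^2\bar z\xi_{21}$$

with zero boundary values, depending smoothly on $\alpha\in\mathcal H$.

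Its linearization is triangular and Fredholm of index zero. The kernel contains the three independent elements $z\partial_z\mathbf u$, $\bar z\partial_{\bar z}\mathbf u$ and $z^2\bar z\xi$. The cokernel elements with vanishing $z^2\bar z$-component form a two-dimensional space. As in Lemma 4.4, they represent $d\lambda$ and $d\bar\lambda$ through $b\mapsto\langle b\mathbf u,\mathbf w\rangle$. Hence there is a further cokernel element $\mathbf w$, whose $z^2\bar z$-component is $\hat\xi$.

Differentiating (4.4) along $\mathcal H$ shows that $\langle b\mathbf u,\mathbf w\rangle=0$ for $b\in\ker d\lambda$. After subtracting the elements that represent $d\lambda$ and $d\bar\lambda$, we may assume $\mathbf w\cdot\mathbf u\equiv0$. Lemma 4.3 gives

$$0=\chi\cdot\mathsf D^2(\mathsf D^2+m^2)\psi=12m^4\chi_{20}\psi_{20}.$$

So on some annulus either $\psi_{20}$ or $\chi_{20}$ vanishes. Let $\psi_1,\chi_1$ be the stream functions of $\xi,\hat\xi$.

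If $\psi_{20}=0$ there, then $\operatorname{curl}\mathcal C(\xi,\xi)=0$. By (4.8), this gives $\alpha\psi_1\partial_r\psi_1\simeq0$. If $\chi_{20}=0$ there, its adjoint equation gives $\operatorname{curl}\mathcal C^t_{\bar\xi}\hat\xi=0$, and hence $\alpha\bar\psi_1\partial_r\chi_1\simeq0$. Both cases contradict (4.3) and (4.9). Thus $\ell\ne0$ at some point of $\mathcal H$. ∎

## 5 The design problem for weakly coupled cells

Fix the cell of Proposition 4.1. Place unit discs $\mathbb D_1,\dots,\mathbb D_N$ with disjoint closures compactly inside a disc $B_*$, and let $O=B_*\setminus\bigcup\overline{\mathbb D}_i$. Choose a smooth permeability $k>0$ on $\overline{B_*}$ and radial continuous functions $b_i$ on $\mathbb D_i$. For small $\eta>0$, consider the medium

$$a_\eta(u,u)=\int|\nabla u|^2+\sum_i\int_{\mathbb D_i}(\alpha+\eta b_i)|u|^2+\frac1\eta\Big(\int_O\frac{|u|^2}{k}+\sum_i\int_{\partial\mathbb D_i}|u|^2\Big) \tag{5.1}$$

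on $V(B_*)$. Let $K_\eta$ be its solution operator, and $K_0$ that of the uncoupled cells. A translation changes $f_0$ only by a gradient, so all cells are copies of the fixed one. Let $U_0$ be the sum of their steady states, and $\xi_i,\hat\xi_i$ their eigenfunctions.

### 5.1 Expansion of the design-to-state operator

Let $\mathcal Z=L^2(O)\times\prod_iL^2(\partial\mathbb D_i)$. Define $\mathcal T:V(B_*)\to\mathcal Z$ by $\mathcal Tw=(k^{-1/2}w|_O,\,w|_{\partial\mathbb D_i})$. By de Rham's theorem, the orthogonal complement of its range is

$$\mathcal K=\big\{(k^{1/2}\nabla P,\ (P-c_i)n):\ P\in H^1(O),\ c_i\text{ constant}\big\},$$

where $n$ points out of the cells.

For $F\in L^2$, let $t_F=\partial_nu-pn$ be the boundary traction of $u=K_0F$ on the cells. Let $r_F$ be the projection of $(k^{1/2}F,-t_F)$ onto $\mathcal K^\perp$. By $H^2$ regularity, $\|r_F\|\le C\|F\|_{L^2}$. Write $b=\sum_ib_i\chi_{\mathbb D_i}$.

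**Lemma 5.1.** We have $\|K_\eta-K_0\|_{\mathcal L(L^2,\mathcal X)}\le C\eta^{5/8}$. For $F,F'\in L^2$,

$$\eta^{-1}\langle(K_\eta-K_0)F,F'\rangle\to\langle K_1F,F'\rangle:=\langle r_F,r_{F'}\rangle-\langle bK_0F,K_0F'\rangle.$$

*Proof.* First let $b=0$, and let $a$ denote the first two terms of (5.1). Green's formula gives $\langle F,w\rangle-a(K_0F,w)=\langle r_F,\mathcal Tw\rangle$. Thus $e=(K_\eta-K_0)F$ solves

$$a(e,w)+\eta^{-1}\langle\mathcal Te,\mathcal Tw\rangle=\langle r_F,\mathcal Tw\rangle.$$

It follows that $\|e\|_{H^1}\le C\sqrt\eta\,\|F\|$. It also follows that $\mathcal Te=\eta\Theta(\eta+\Theta)^{-1}r_F$, where $\Theta=\mathcal T\mathcal T^*$ and the adjoint is taken with respect to $a$.

Taking $w=K_0F'$ shows that $a(e,K_0F')=0$. Therefore

$$\langle e,F'\rangle=\eta\,\langle\Theta(\eta+\Theta)^{-1}r_F,r_{F'}\rangle.$$

The operators $\Theta(\eta+\Theta)^{-1}$ are contractions and converge strongly to the identity on $\mathcal K^\perp$. This gives the limit, as well as $\|e\|_{L^2}\le C\eta\|F\|$. Interpolation gives the exponent $5/8$. The resolvent identity adds the term in $b$. ∎

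For each $j$, let $r_j$ be the projection onto $\mathcal K^\perp$ of the element of $\mathcal Z$ that equals $e^{im\theta}n$ on $\partial\mathbb D_j$ and zero elsewhere. The matrix $H_{ij}=\langle r_j,\bar r_i\rangle$ is Hermitian. Put $\mathfrak c=q\hat q\ne0$.

**Lemma 5.2.** For small $\eta$ there is a steady state $U_\eta\to U_0$. The linearization $L_\eta$ has an $N$-dimensional spectral subspace near $i\sigma$. In a basis converging to $(\xi_j)$, its matrix is

$$i\sigma I+\eta W+o(\eta),\qquad W_{ij}=\mathfrak cH_{ij}\quad(i\ne j),\qquad W_{ii}=w_i+d\lambda[b_i],$$

where $w_i$ does not depend on $b$.

*Proof.* Write $\mathcal C_\eta=\mathcal C_{U_\eta}$ and $F_0=f_0-\mathcal C(U_0,U_0)$. The difference $v=U_\eta-U_0$ must solve

$$v+K_\eta\mathcal C_0v+K_\eta\mathcal C(v,v)=(K_\eta-K_0)F_0.$$

The operator $I+K_0\mathcal C_0$ is invertible on $\mathcal X$. Lemmas 3.1 and 5.1 and the contraction principle give a solution with $\|v\|_{\mathcal X}=O(\eta^{5/8})$. For $G\in L^2$, solve $y+\mathcal C_0^tK_0y=G$ in $L^2$. Pairing the equation for $v$ with $y$ gives

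$$\langle v,G\rangle=\langle(K_\eta-K_0)F_0,y\rangle+O(\eta^{5/4})=\eta\langle K_1F_0,y\rangle+o(\eta). \tag{5.2}$$

The resolvent is $(\lambda-L_\eta)^{-1}=(I+K_\eta(\lambda+\mathcal C_\eta))^{-1}K_\eta$. It converges in $\mathcal L(\mathcal Y,\mathcal X)$ on a small circle around $i\sigma$. Hence the Riesz projection $\Pi_\eta$ converges, and the reduced resolvent $\mathcal R_\eta$ at $i\sigma$ stays bounded.

Put $F_j=-(i\sigma+\mathcal C_0)\xi_j$ and $\hat F_i=-(i\sigma+\mathcal C_0^t)\hat\xi_i$. Then $K_0F_j=\xi_j$ and $K_0\hat F_i=\hat\xi_i$. Let $u_j=K_\eta F_j$ and $\hat u_i=K_\eta\hat F_i$. The residual $(i\sigma-L_\eta)u_j$ is represented by

$$\rho_j=(i\sigma+\mathcal C_\eta)(u_j-\xi_j)+\mathcal C_v\xi_j=O(\eta^{5/8})\quad\text{in }\mathcal Y.$$

Similarly, the transposed residual $\hat\rho_i$ of $\hat u_i$ is $O(\eta^{5/8})$ in $\mathcal X^*$. Since $(I-\Pi_\eta)u_j=\mathcal R_\eta\rho_j$, we obtain

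$$\begin{aligned}\langle(i\sigma-L_\eta)\Pi_\eta u_j,\hat u_i\rangle&=\langle\rho_j,\hat u_i\rangle-\langle\mathcal R_\eta\rho_j,\hat\rho_i\rangle\\&=-\langle u_j-\xi_j,\hat F_i\rangle+\langle v,\mathcal C^t_{\xi_j}\hat\xi_i\rangle+O(\eta^{5/4}).\end{aligned}$$

Also $\langle\Pi_\eta u_j,\hat u_i\rangle\to\delta_{ij}$. In the basis $\Pi_\eta u_j$, the expansion therefore holds with

$$W_{ij}=\langle K_1F_j,\hat F_i\rangle-\lim_{\eta\to0}\eta^{-1}\langle v,\mathcal C^t_{\xi_j}\hat\xi_i\rangle.$$

The limit exists by (5.2), and it vanishes for $i\ne j$. The whole expression is linear in $K_1$. The part $-K_0bK_0$ contributes $-\delta_{ij}\mathfrak d(\xi,\hat\xi)[b_i]=\delta_{ij}\,d\lambda[b_i]$.

Finally, let $i\ne j$. The tangential tractions are orthogonal to $\mathcal K$ and have disjoint supports. The normal tractions are $-qe^{im\theta}n$ and $-\hat qe^{-im\theta}n$. Thus $\langle r_{F_j},r_{\hat F_i}\rangle=\mathfrak cH_{ij}$. ∎

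### 5.2 Attainable couplings

**Proposition 5.3.** Let $W^*=\Delta+\mathfrak cH^*$, with $\Delta$ complex diagonal and $H^*$ Hermitian. The geometry, $k$, $b$ and a number $t>0$ can be chosen so that $W/t$ is arbitrarily close to $W^*$.

*Proof.* The diagonal of $W$ is free, because $d\lambda$ is onto. It remains to prescribe the off-diagonal part of $H$ up to a positive factor.

Fix distinct points $a_1,\dots,a_N\in\mathbb C$. Rescale so that the cells are the discs $B(a_l,d)$ and $B_*=B(0,\rho)$. Take $k=1+\tilde k$, with $\tilde k$ supported in a fixed disc away from the $a_l$. Then $r_j$ is determined by minimizing

$$\int_Ok|\nabla P|^2+\frac1d\sum_l\int_{\partial B(a_l,d)}|P-c_l-\delta_{jl}e^{im\theta}|^2. \tag{5.3}$$

Let $S_j=(\bar z-\bar a_j)^{-m}$. Let $G_j$ solve $\operatorname{div}(k\nabla G_j)=0$ in $B(0,\rho)\setminus\{a_j\}$, with zero Neumann data and $G_j-S_j\in H^1$. For $i\ne j$, put $h_{ij}=\partial_z^mG_j(a_i)/m!$.

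*Small cells.* Use the trial function $P_j=\gamma_md^mG_j$, where $\gamma_m=1/(m+1)$. Let $c_l$ be the value of its regular part at $a_l$. The singular part satisfies the Robin condition of (5.3) on circle $j$ exactly. Near each circle the regular part is harmonic, has zero flux, and has gradient $O(d^m)$.

Hence the residual has dual norm $O(d^{m+1})$. The corresponding element $\tilde r_j$ satisfies $\tilde r_j-r_j\in\mathcal K$ and $\|\tilde r_j-r_j\|=O(d^{m+1})$. By orthogonality,

$$H_{ij}=\langle\tilde r_j,\overline{\tilde r_i}\rangle+O(d^{2m+2}).$$

Integrate by parts, using the equation for $P_j$. Products of two regular parts contribute $O(d^{2m+2})$. On circle $j$, the singular terms cancel by the Robin condition. On circle $i$, only the Taylor term $\gamma_md^mh_{ij}(z-a_i)^m$ of $P_j$ pairs with the singular part of $P_i$. It contributes $2\pi\gamma_md^{2m}h_{ij}(-m\gamma_m+\gamma_m-1)$. Thus

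$$H_{ij}=-4\pi m\gamma_m^2d^{2m}\big(h_{ij}+O(d^2)\big),\qquad i\ne j. \tag{5.4}$$

*Choice of permeability.* As $\rho\to\infty$, the Neumann correction has energy norm $O(\rho^{-m})$. So $h_{ij}$ converges to its value for the whole plane. That value is zero for $\tilde k=0$, since $S_j$ is antiholomorphic. For small $\tilde k$, the Newton potential gives

$$h_{ij}=-\frac m{2\pi}\int\tilde k\,(z-a_i)^{-m-1}(\bar z-\bar a_j)^{-m-1}dx+O(\|\tilde k\|_\infty^2).$$

The $N^2$ kernels are linearly independent on every open set. To see this, treat $z$ and $\bar z$ as independent variables and compare poles. The linear term therefore maps smooth real $\tilde k$ onto all Hermitian matrices.

Choose $\tilde k$ as a small positive multiple of a preimage of $-H^*$. Then take $\rho$ large and $d$ small, and apply (5.4). ∎

## 6 Long time behavior of flows and minima

### 6.1 The amplitude equations

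**Lemma 6.1.** Given $(\mathcal M,X,g,\delta)$, there are $N$ and $W^*=\Delta+\mathfrak cH^*$ as above such that

$$\dot Z_i=F_i(Z):=(W^*Z)_i+\ell|Z_i|^2Z_i \tag{6.1}$$

has a normally attracting manifold $\mathcal N_0$ with the following properties.

- There is a smooth map $\pi=(y,\theta)$ from a neighborhood of $\mathcal N_0$ to $\mathcal M\times S^1$, with $\pi(e^{i\vartheta}Z)=(y,\theta+\vartheta)$.
- The restriction of $\pi$ to $\mathcal N_0$ is a diffeomorphism. It carries $F$ to a field within $\delta$ of $(X,0)$ in $C^1$.
- For some $C>0$, we have $\big|C|Z_1|^2-g(y)\big|<\delta$ on $\mathcal N_0$.

*Proof.* Each step uses (F1) or (F2), with an error as small as we please. The map $\pi$ is defined in Step 2 and ignores all variables added afterwards.

*Step 1: a real quadratic system.* Embed $\mathcal M$ in Euclidean space with first coordinate $\sqrt g$. Extend $X$ to a tubular neighborhood with strong normal contraction, and approximate the extension in $C^1$ by a polynomial field.

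Represent the monomials successively by fast variables $\kappa\dot y_a=-y_a+y_by_c$, where $y_b,y_c$ are earlier variables. The fast system is triangular and stable. We obtain a quadratic field $Q$ on some $\mathbb R^n$ with a normally attracting copy of $\mathcal M$. The tubular projection carries its dynamics close to $X$.

*Step 2: a rotation-invariant cubic system.* On $\mathbb C\times\mathbb C^n$, consider

$$\dot x_0=\kappa^{-1}(1-|x_0|^2)x_0,\qquad\dot x=|x_0|^2x_0\,Q(x/x_0)+\kappa^{-1}\big((1-2|x_0|^2)x+x_0^2\bar x\big).$$

The right-hand side is complex linear plus cubic monomials of the form $x_ix_j\bar x_k$. The argument of $x_0$ is constant, and $y=x/x_0$ solves

$$\dot y=|x_0|^2\big(Q(y)-\kappa^{-1}(y-\bar y)\big).$$

The fast variables $|x_0|$ and $\operatorname{Im}y$ relax to $1$ and $0$, and the reduced field is $Q$. Define $\pi$ by the tubular projection of $\operatorname{Re}y$ and by $\theta=\arg x_0$. On the resulting manifold, $|x_1|^2$ is close to $g$.

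*Step 3: system (6.1) with an arbitrary matrix.* Now let $x$ denote all the variables of Step 2. By polarization, the polynomials $|b\cdot x|^2(b\cdot x)$ span the monomials $x_ix_j\bar x_k$. Since $\ell\ne0$, the system can be written as $\dot x=Ax+\ell\sum_ad_a|b_a\cdot x|^2(b_a\cdot x)$. Consider

$$\begin{aligned}\dot x&=Ax+\kappa^{-2}\sum_ad_a(w_a-b_a\cdot x)+\ell\kappa^2(|x_i|^2x_i)_i,\\ \dot w_a&=-\kappa^{-4}(w_a-b_a\cdot x)+\ell\kappa^{-2}|w_a|^2w_a.\end{aligned}$$

In the variables $z=(\kappa x,w/\kappa)$, this has the form (6.1) with some complex matrix $W'$. Substituting $w_a=b_a\cdot x+\kappa^2p_a$ gives

$$\dot x=Ax+\sum_ad_ap_a+O(\kappa^2),\qquad\kappa^4\dot p_a=-p_a+\ell|b_a\cdot x|^2(b_a\cdot x)+O(\kappa^2).$$

The reduced system is that of Step 2.

*Step 4: Hermitian couplings.* Choose $\varsigma\in\mathbb C$ with $\operatorname{Re}\varsigma>0$ and $\mathfrak c/\varsigma\notin\mathbb R$. Then $W'=\mathfrak cH_1+(\mathfrak c^2/\varsigma)H_2$ with Hermitian $H_1,H_2$. Write $H_2=h^*h-sI$ with $s$ large, and consider

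$$\begin{aligned}\dot z&=\big(\mathfrak cH_1-s\mathfrak c^2/\varsigma\big)z+\kappa^{-1}\mathfrak ch^*w+\ell(|z_i|^2z_i)_i,\\ \dot w&=-\kappa^{-2}\varsigma w+\kappa^{-1}\mathfrak chz+\ell(|w_i|^2w_i)_i.\end{aligned}$$

Its linear part has the form $\Delta+\mathfrak cH^*$. With $w=\kappa p$, the fast equation is $\kappa^2\dot p=-\varsigma p+\mathfrak chz+O(\kappa^4)$. The reduced matrix is therefore $W'$. Number the coordinates so that $Z_1$ is the multiple of $x_1$. ∎

### 6.2 Realization by the fluid equations

By Proposition 5.3 and (F1), we can fix data in (5.1) such that Lemma 6.1 holds with $W/t$ in place of $W^*$. From now on, $F$ denotes the field (6.1) with this matrix. Call a medium *regular* if it is given by a bounded friction on a smooth domain.

**Proposition 6.2.** There are $\eta,\varepsilon_0>0$ such that every regular medium $K$ and force $f$ with

$$\|K-K_\eta\|_{\mathcal L(L^2)}+\|Kf-K_\eta f_0\|_{\mathcal X}<\varepsilon_0$$

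realize $(X,g)$ up to $\delta$.

*Proof.* Suppose not, and let $\eta_n\to0$. By Lemma 3.1, there are counterexamples $(K_n,f_n)$ such that $K_n-K_{\eta_n}=o(\eta_n)$ in $\mathcal L(\mathcal Y,\mathcal X)$ and $K_nf_n-K_{\eta_n}f_0=o(\eta_n)$ in $\mathcal X$.

The fixed point equation and the resolvent formula in the proof of Lemma 5.2 change by $o(\eta_n)$. So there are steady states $U_n\to U_0$ whose linearizations $L_n$ have the matrix $i\sigma I+\eta_nW+o(\eta_n)$ near $i\sigma$. Let $z\in\mathbb C^N$ be the associated coordinates on the real center space.

*Uniform center manifolds.* We have

$$e^{sL_n}=e^{-sA_n}-\int_0^se^{-(s-s')A_n}\mathcal C_{U_n}e^{s'L_n}ds'.$$

By Lemma 3.1 and the singular Gronwall inequality, $e^{sL_n}\to e^{sL_0}$ in $\mathcal L(\mathcal Y,\mathcal X)$, with the bound $Cs^{-5/8}$ on bounded intervals. The compact operators $e^{L_n}$ converge in norm, so the spectral gap of the uncoupled cells persists. For the stable projections $\Pi_n^s$ and some $\beta>0$, this gives

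$$\|e^{sL_n}\Pi_n^s\|_{\mathcal L(\mathcal Y,\mathcal X)}\le Cs^{-5/8}e^{-\beta s}\qquad(s>0),$$

uniformly in $n$.

Cut off $\mathcal C(v,v)$ outside a fixed small ball of $\mathcal X$. The Lyapunov–Perron construction ([VI]; [He, Chapter 6]) uses only this bound and the slow growth on the center space. It yields center manifolds with uniform $C^5$ bounds, which attract at a uniform exponential rate.

The Lyapunov–Perron operators converge in norm, by dominated convergence. Hence the graphs converge locally uniformly, and in $C^4$ by interpolation. The same holds for the reduced vector fields. Their limit has the Taylor expansion of $N$ uncoupled cells.

*Normal form.* The limiting linear part is $i\sigma z$ with $\sigma\ne0$. No quadratic monomial is resonant, and the only resonant cubic monomials are $z_iz_j\bar z_k$. Remove all other terms of degree two and three by polynomial changes of variables tangent to the identity. These changes converge as $n\to\infty$. By (4.2), the remaining cubic part converges to $(\ell|z_i|^2z_i)_i$.

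Put $\eta'=t\eta_n$ and $z=\sqrt{\eta'}\,Z$, and multiply time by $\eta'$. Then

$$\dot Z=\frac{i\sigma}{\eta'}Z+F(Z)+o(1)\qquad\text{in }C^1_{loc}. \tag{6.2}$$

*Persistence.* Choose times $T_n\to1$ that are multiples of $2\pi\eta'/|\sigma|$. The field $F$ commutes with rotations. Passing to the rotating frame therefore shows that the time-$T_n$ map of (6.2) converges in $C^1$ to the time-one map of $F$.

By (F1), it has a normally attracting manifold $\mathcal N_n$ converging to $\mathcal N_0$ in $C^1$. For short times, the flow maps $\mathcal N_n$ to an invariant set of the time-$T_n$ map in the same neighborhood. By maximality, $\mathcal N_n$ is invariant under the flow.

The map $\pi$ sends the first term of (6.2) exactly to $(\sigma/\eta')\partial_\theta$. This proves property 2 of Definition 2.1 for large $n$. Property 1 follows from normal attraction, attraction to the center manifold, and the local Lipschitz continuity of the time-one map from $L^2$ to $H^1$.

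Finally, $u-U_n=\sqrt{\eta'}\sum_i(Z_i\xi_i+\overline{Z_i\xi_i})+o(\sqrt{\eta'})$ on the manifold. Since $\langle\xi,\xi\rangle=0$,

$$\int_{\mathbb D_1}|u-U_n|^2=2\eta'\|\xi\|_{L^2}^2|Z_1|^2+o(\eta').$$

This is property 3, with $\omega=\mathbb D_1$. We have reached a contradiction. ∎

*Proof of Theorem 2.2.* After a reflection, we may assume that $\operatorname{curl}f(x_0)>0$ at some $x_0\in\Omega$. Define $\varrho$ by $\varrho^4=2R\mu^2/\operatorname{curl}f(x_0)$. Rescale lengths about $x_0$ by $\varrho$, time by $\varrho^2/\mu$, and velocity by $\mu/\varrho$. The viscosity becomes $1$, and the force becomes

$$f_\mu(x)=\varrho^3\mu^{-2}f(x_0+\varrho x).$$

The constant term and the symmetric linear part of $f_\mu$ are gradients. Thus $f_\mu=f_0+\nabla p_\mu+o(1)$ uniformly on $B_*$ as $\mu\to0$.

Take $\eta,\varepsilon_0$ from Proposition 6.2. For all small $\mu$, the rescaled container contains $\overline{B_*}$, and $\|K_\eta(f_\mu-f_0)\|_{\mathcal X}<\varepsilon_0/2$. Fix such a $\mu$.

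By Lemma 3.2, $K_\eta$ is a limit of Stokes media in the rescaled container, with obstacles of vanishing perimeter. Each of these is in turn a limit of phase-field media. By Lemma 3.1, $Kf_\mu$ converges in $\mathcal X$ along both approximations. Proposition 6.2 now gives (a) and (b). ∎

### 6.3 Long time behavior of minima

Steady states need no longer be unique. We therefore minimize the stationary functional $J_s$, which is $J_T$ evaluated on a steady flow, over all pairs of a design and one of its steady states. Minimizers of $J_T$ exist by [HKS].

**Theorem 6.3.** Suppose that $\operatorname{curl}f\not\equiv0$, and that $\beta_\varepsilon\le C\alpha_\varepsilon$ as in the computations of [HKS]. For every small $\mu$ there are a hold-all domain $G=\Omega\setminus B$, an observation domain, a target $u_d$, and a nonempty open set $\mathcal U$ of initial data with the following properties. For small $\varepsilon$, and then for large $\gamma$:

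- (a) The stationary problem has the value $0$ and the unique optimal design $\varphi\equiv1$.
- (b) For every $u_0\in\mathcal U$, we have $\liminf_{T\to\infty}\min J_T>0$. No accumulation point of the minimizers $\varphi^T$ is optimal for the stationary problem.
- (c) For some $u_0\in\mathcal U$, the cost $J_T(1)$ has no limit as $T\to\infty$.

*Proof.* Let $X$ be the suspension of Smale's horseshoe map on the sphere. Choose $g\ge1$ so that its integral over one return is less than $2$ from the first strip of the horseshoe and greater than $4$ from the second. Apply Theorem 2.2(a) with small $\delta$, and take $u_d=U$. Since $B$ is small, $\operatorname{curl}f\not\equiv0$ in $G$. The design $\varphi\equiv1$ on $G$ has the state equation (2.1).

(a) The pair $(1,U)$ has cost zero. Conversely, zero cost forces $\varphi\equiv\pm1$. For $\varphi\equiv-1$ it also forces the velocity to vanish. This is impossible, since $f$ is not a gradient in $G$.

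(b) By Definition 2.1, there are $d_0,t_1>0$ and a metric neighborhood $\mathcal U$ of $\mathcal N$ with two properties for the design $\varphi\equiv1$. Orbits starting in $\mathcal U$ satisfy $\int_\omega|u-U|^2\ge3d_0$ at all times. The time-$t_1$ map sends $\mathcal U$ into the neighborhood of half the radius.

The energy inequality gives

$$J_T(-1)\le C\big(\|f\|^2/\overline\alpha_\varepsilon+\|u_0\|^2/T\big).$$

Fix $\varepsilon$ so small that this is less than $d_0$ for large $T$.

Solutions depend continuously on $\varphi\in\Phi_{ad}$ in the $L^2$ norm, uniformly on $\mathcal U\times[0,t_1]$. Iterating the time-$t_1$ map, we find a small $r>0$ such that $\|\varphi-1\|_{L^2}\le r$ implies $\int_\omega|u-U|^2\ge2d_0$ at all times.

For $T\ge1$, the time averages of $\|u\|_{L^4}^2$ are bounded independently of the design. The weight $(\varphi+1)/2$ thus changes the tracking term by $O(r)$. After reducing $r$, we get $J_T(\varphi)\ge d_0$ for all these designs.

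By compactness, for large $\gamma$ the inequality $\gamma\mathbb E_\varepsilon(\varphi)<d_0$ forces $\varphi$ to lie within $r$ of $1$ or of $-1$. Hence $\|\varphi^T+1\|_{L^2}\le r$ for large $T$. This excludes the accumulation point $1$.

Suppose that $\min J_{T_n}\to0$ with $T_n\to\infty$. Then $\varphi^{T_n}\to-1$ in $L^2$. The $\beta_\varepsilon$-term and the $L^4$ bound give $T_n^{-1}\int_0^{T_n}\|u\|_{L^2}^2\to0$. Test (1.1) with a divergence-free $w\in C_c^\infty(G)$ and average in time. This yields $\langle f,w\rangle=0$ for all such $w$, a contradiction.

(c) On $\mathcal N$, the return map to the section $S^2\times S^1$ has a first component that is uniformly close to the horseshoe map. Consider an arc whose projection crosses the horseshoe square in the expanding direction. For either strip, it contains a subarc over that strip whose image crosses the square again. By nested compactness, every sequence of strips is followed by some orbit on $\mathcal N$.

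Choose alternating blocks of rapidly growing length. By properties 2 and 3 of Definition 2.1,

$$\liminf_{T\to\infty}C_gJ_T(1)\le2+O(\delta)<4-O(\delta)\le\limsup_{T\to\infty}C_gJ_T(1).\qquad∎$$

## 7 Conclusion

For a small force, every stationary design leads to a steady flow, and the stationary problem describes long time horizons. For any given force that is not a gradient, this picture breaks down at small viscosity. A stationary obstacle of negligible perimeter can then prescribe both the dynamics and the running cost on an attracting manifold.

The result has three limitations. The attraction is local, the realized flow carries one additional rotating phase, and the proof gives no estimate for $\mu_0$. It also remains open whether $\min J_T$ always converges. Theorem 6.3 shows that a limit, where it exists, need not be the stationary optimal value.
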